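\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ab}{\mathbb{A}}
\newcommand{\Bb}{\mathbb{B}}
\newcommand{\Db}{\mathbb{D}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\sn}{\nabla^s}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\BD}{\mathrm{BD}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\curl}{curl}
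\DeclareMathOperator{\inc}{inc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Interior Regularity of the Plastic Strain away from Pure Shear\\
and Limits of Exact Displacement Tracking\\ in Three-Dimensional Perfect Plasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study quasi-static perfect plasticity driven by Dirichlet controls, without volume forces.
The yield set is smooth and uniformly convex, as for the von Mises criterion, and the initial
stress is in $H^1$. A priori, the plastic strain rate is only a measure. We prove that, for every
weak solution in three dimensions, its product with the squared determinant of the flow direction
belongs to $L^1(0,T;L^2_\loc)$. The time integral of this product has all derivatives of order less
than one in $L^1_\loc$. Hence, where the stress keeps a positive distance from the yield states of
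pure shear, the velocity is locally in $H^1$, and weakly convergent Yosida approximations have
locally strongly convergent strains. A directional form of the estimates shows that exact
displacement tracking fails in three dimensions: there is a compactly supported, divergence-free
target, lying in $H^\theta$ for all $\theta<2$, which no weak solution attains. In the plane, with
zero initial stress and control on the whole boundary, every divergence-free target in $H^{3/2}$
is attained.
\end{abstract}

\section{Introduction}\label{sec:intro}

Our starting point is the \emph{displacement tracking problem} of Meyer and Walther \cite{MW2},
\begin{equation}\tag{P}\label{eq:P}
\left\{\quad
\begin{aligned}
 \min\quad & \Psi(u)+\frac{\alpha}{2}\|u_D\|^2_{H^1(0,T;H^2(\Omega))}\\
 \text{s.t.}\quad & \Div\sigma=0,\quad \sn u=\Ab\sigma+z,\quad
     \dot z\in\partial I_{\KK(\Omega)}(\sigma)\quad\text{in }\Omega,\\
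 & u=u_D\ \text{ on }\Gamma_D,\qquad \sigma\nu=0\ \text{ on }\Gamma_N,\\
 & u(0)=u_0,\quad \sigma(0)=\sigma_0,\qquad u_D(0)=u_0\ \text{ on }\Gamma_D .
\end{aligned}\right.
\end{equation}
The constraints are the Prandtl--Reuss equations for the displacement $u$, the stress $\sigma$,
and the plastic strain $z$. The tensor $\Ab$ is the elastic compliance, $\KK(\Omega)$ is the set of
admissible stresses, $\nu$ is the outer normal, and $\alpha>0$. The boundary displacement $u_D$ is
the control, and $\Psi$ measures the distance of $u$ from a target.

The main difficulty of \eqref{eq:P} is that very little is known about the quantity to be
optimized. The stress is unique and locally in $H^1$. The displacement is not unique, and its
strain rate is merely a measure. For this reason, the approximation result
\cite[Theorem~6.3]{MW2} \emph{assumes} that some optimal state is a strong solution with a regular
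strain rate. Two questions suggest themselves. How regular is the displacement inside the plastic
zone? And which displacements can a boundary control produce at all? The two turn out to be linked,
since any hidden regularity of the states restricts the set of attainable targets.

We address both questions for smooth, uniformly convex yield sets and initial data
$\sigma_0\in H^1$, $u_0\in H^2$. Write $\dot z=n|\dot z|$ with the unit \emph{flow direction} $n$.
In three dimensions, $\det n=0$ means that the flow is a pure shear. Our results are the following.
\begin{enumerate}
\item \emph{Every} weak solution in three dimensions satisfies
\begin{equation}\label{eq:intro}
 (\det n)^2\,\dot z\in L^1(0,T;L^2_\loc(\Omega)),\qquad
 \int_0^t(\det n)^2\,\dot z\dd t'\in W^{\theta,1}_\loc(\Omega)\quad\forall\,\theta\in(0,1),
\end{equation}
see Theorems~\ref{thm:L2} and~\ref{thm:frac}. No smallness of the data and no continuity of the
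stress is assumed. The weight cannot be omitted (Example~\ref{ex:torsion}).
\item In a region where the stress keeps a positive distance from the yield states of pure shear,
every velocity belongs to $L^1(0,T;H^1_\loc)$ (Corollary~\ref{cor:strong}). There, weak convergence
of Yosida approximations improves to local strong convergence of their strains
(Theorem~\ref{thm:conv}). The hypothesis involves only the stress, which is uniquely determined by
the control.
\item In the plane, for $\sigma_0=0$ and $\Gamma_D=\partial\Omega$, every divergence-free field in
$H^{3/2}(\R^2)$ equals $u(T)-u_0$ for a strong solution with control in $H^1(0,T;H^1)$
(Theorem~\ref{thm:plane}). In three dimensions, there is a compactly supported, divergence-free
field in $\bigcap_{\theta<1}C^{1,\theta}$ that is not attained by any weak solution for any such
control (Theorem~\ref{thm:space}). No hypothesis on the stress path is made here.
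\end{enumerate}
All regularity statements in \eqref{eq:intro} are interior ones, the Tresca criterion is not
covered, and we do not decide whether all smooth divergence-free targets are attainable in three
dimensions.

The proofs combine two facts. If the flow direction were a constant matrix $m$, the compatibility
of $\sn\dot u$ would give a scalar equation for $|\dot z|$ with principal part $(\det m)\Delta$. The
true direction is not known to be continuous, so that one cannot freeze it in the usual way.
However, the flow rule controls its mean square oscillation \emph{with respect to the measure
$|\dot z|$ itself}. This is enough to freeze $n$ at each point and each scale separately, and to sum
the errors over all scales. For the third result we observe in addition that the stress at a
material point runs through a curve of finite length. The normals of the slip planes available along
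such a curve can fill the unit circle, but they form a null set on the unit sphere.

We next review related work. The existence theory goes back to Suquet \cite{Suq}, see also
\cite{Tem,DDM}. Local $H^1$-regularity of the stress is due to Seregin in the static case, see
\cite{FS}, and to Bensoussan and Frehse \cite{BF} and Demyanov \cite{Dem} for the evolution. The
latter paper also contains counterexamples to the regularity of the displacement. More general yield
criteria are treated in \cite{BGM}, where the quasi-static result again concerns the stress only.
Bul\'\i\v cek and Frehse \cite{BuF} improve the integrability of the velocity and prove Morrey-type
bounds for the plastic strain, which remains a measure. That localization of the strain requires a
loss of ellipticity is a classical principle of mechanics \cite{Hil,Ric}. The closest rigorous
results are those of Francfort, Giacomini, and Marigo \cite{FGM}, who exclude plastic slips by
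conditions on the von Mises stress, and of De Philippis and Rindler \cite{DR}, whose theorem gives
$\det n=0$ on the singular part of $\dot z$. Neither provides integrability beyond $L^1$. Higher
integrability of measures under a differential constraint is proved in \cite{ADHRS} when the polar
lies in a convex set uniformly close to an elliptic subspace, a condition that is not available
here. We are not aware of an earlier estimate of the type \eqref{eq:intro} for the Prandtl--Reuss
equations, or of earlier results on their exact boundary controllability.

Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:state} collects basic properties
of the state equation. The oscillation of the flow direction is estimated in Section~\ref{sec:osc}.
Section~\ref{sec:reg} contains the regularity theorems. We apply them to the Yosida regularization
in Section~\ref{sec:yosida} and turn to exact tracking in Section~\ref{sec:tracking}.

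\section{Notation and Standing Assumptions}\label{sec:notation}

The following conventions are in force in all sections. The space dimension is three, except in
Theorem~\ref{thm:plane}.

\paragraph{General notation}
We write $L^p(X)$, $H^1(X)$, and $C(X)$ for spaces of $X$-valued functions on $[0,T]$, and
$\|\cdot\|_p$ for spatial $L^p$-norms. Functions on $\Omega$ are extended by zero. For a function
$\psi$ on $\R^3$, we set $\psi_r:=r^{-3}\psi(\cdot/r)$ and
$\hat\psi(\xi):=\int\psi(x)e^{-i\xi\cdot x}\dd x$. With $\rho:=|B_1|^{-1}1_{B_1}$, the mean of $f$ over
$B_r(x)$ is $\av{f}{r}(x):=\rho_r*f(x)$. We also use the weight $w(y):=(1+|y|)^{-7}$.

\paragraph{Matrices}
$\Db$ is the space of symmetric, trace-free matrices with the Frobenius product, $\Bb$ is its closed
unit ball, and $\Sph$ is its unit sphere. The deviator of $\tau$ is $\tau^D$, and
$a\odot b:=\frac12(a\otimes b+b\otimes a)$.

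\paragraph{Domain}
As in \cite{MW2}, $\Omega$ is a bounded $C^1$-domain, $\Gamma_D\subset\partial\Omega$ is closed with
nonempty relative interior, $\Gamma_N=\partial\Omega\setminus\Gamma_D$, and $\Omega\cup\Gamma_N$ is
Gr\"oger regular.

\paragraph{Spaces}
$H^1_D$ is the closure in $H^1(\Omega;\R^3)$ of the smooth fields vanishing near $\Gamma_D$, and
$\BD(\Omega)\hookrightarrow L^{3/2}(\Omega)$ is the space of fields of bounded deformation. We let
$\Sigma(\Omega)$ consist of the symmetric $\tau\in L^2$ with $\tau^D\in L^\infty$, $\Div\tau\in L^3$,
and $\int_\Omega(\tau:\sn v+v\cdot\Div\tau)\dd x=0$ for all $v\in H^1_D$. Finally, $\EE(\Omega)$ is the
set of symmetric $\tau\in L^2$ that are orthogonal to $\sn H^1_D$.

\paragraph{Coefficients}
The tensor $\Ab$ is constant, symmetric, and positive definite. It need not be isotropic.

\paragraph{Yield condition}
$K\subset\Db$ is compact and convex with $0$ in its interior, $\pi_K$ is the projection onto $K$, and
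$\KK(\Omega):=\{\tau\in L^2:\tau^D\in K\text{ a.e.}\}$. We assume that there are $\gamma>0$, a map
$s:\Sph\to K$, and a Lipschitz map $N:K\to\Bb$ such that
\begin{equation}\label{eq:K}
 n:(s(n)-\tau)\ge\gamma|s(n)-\tau|^2,\qquad N(s(n))=n\qquad\forall\,n\in\Sph,\ \tau\in K.
\end{equation}
Thus $s(n)$ is the point of the yield surface with normal $n$. Adding the inequalities for two
directions shows that $s$ is Lipschitz. For the von Mises set $K=k\Bb$, one takes $s(n)=kn$,
$N(\tau)=\tau/k$, and $\gamma=1/(2k)$. Ellipsoids satisfy \eqref{eq:K} as well.

\paragraph{Initial data and controls}
We assume $u_0\in H^2(\Omega)$ and $\sigma_0\in H^1(\Omega)\cap\EE(\Omega)\cap\KK(\Omega)$ with
$\tr(\sn u_0-\Ab\sigma_0)=0$. A \emph{control} is any $u_D\in H^1(H^1(\Omega))$ with
$u_D(0)-u_0\in H^1_D$.

\paragraph{Localization and constants}
By $\omega\Subset\Omega$ we denote an arbitrary open Lipschitz set. Given $\omega$, we choose
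$\eta\in C_c^\infty(\Omega;[0,1])$ and $r_0\in(0,1]$ such that $\eta=1$ on the $r_0$-neighborhood of
$\omega$ and $\dist(\supp\eta,\partial\Omega)>4r_0$. We put $r_j:=2^{-j}r_0$. Constants $C$ may depend
on the data above, on fixed auxiliary functions and exponents, and on an upper bound for
$\|u_D\|_{H^1(H^1)}$. They do not depend on the time $t$, the scale $r$, or the regularization
parameter $\lambda$.

\section{State Equation}\label{sec:state}

We treat perfect plasticity and its Yosida regularization together. In both cases,
$z:=\sn u-\Ab\sigma$ and $\sigma^K:=\pi_K(\sigma^D)$.

\begin{definition}[Notions of solutions]\label{def:sol}
Let $u_D$ be a control, and let $u\in H^1(L^{3/2})$ and $\sigma\in H^1(L^2)$ satisfy $u(0)=u_0$,
$\sigma(0)=\sigma_0$, and $\sigma(t)\in\EE(\Omega)$ for all $t$.
\begin{enumerate}
\item $(u,\sigma)$ is a \emph{weak solution}, or a \emph{state with parameter $\lambda=0$}, if
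$\sn\dot u$ is a weakly-$*$ measurable family of measures with $\int_0^T\|\dot u\|_{\BD}^2\dd t<\infty$
and if, for almost all $t$, we have $\sigma(t)\in\KK(\Omega)$ and
\begin{equation}\label{eq:weak}
 \int_\Omega(\Ab\dot\sigma-\sn\dot u_D):(\tau-\sigma)+(\dot u-\dot u_D)\cdot\Div(\tau-\sigma)\dd x\ge0
 \quad\forall\,\tau\in\Sigma(\Omega)\cap\KK(\Omega).
\end{equation}
\item $(u,\sigma)$ is a \emph{strong solution} if $u-u_D\in H^1(H^1_D)$ and
$\dot z\in\partial I_{\KK(\Omega)}(\sigma)$ for almost all $t$.
\item $(u,\sigma)$ is a \emph{state with parameter $\lambda\in(0,1]$} if $u-u_D\in H^1(H^1_D)$ and
$\lambda\dot z=\sigma^D-\sigma^K$.
\end{enumerate}
\end{definition}

These are the notions used in \cite{MW2}. States exist for every control and every $\lambda$, the
stress is unique, and strong solutions are weak solutions \cite{Suq,MW1,MW2}. From now on,
$(u,\sigma)$ is an arbitrary state with parameter $\lambda\in[0,1]$. Terms carrying a factor $\lambda$
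are read as zero if $\lambda=0$, so that $\sigma^D=\sigma^K+\lambda\dot z$ in all cases. We abbreviate
\[
 h(t):=1+\|\dot\sigma(t)\|_2+\|\dot u(t)\|_{\BD}.
\]

\begin{lemma}[A priori bounds]\label{lem:apriori}
There holds $\|\sigma\|_{H^1(L^2)}+\|h\|_{L^2(0,T)}+\lambda\|\dot z\|^2_{L^\infty(L^2)}\le C$.
\end{lemma}

\begin{proof}
For $\lambda=0$, see \cite[Lemmas~4.1 and~4.3]{MW2}. For $\lambda>0$, we have
$\int(\Ab\dot\sigma+\dot z):\tau=\int\sn\dot u_D:\tau$ for all $\tau\in\EE(\Omega)$. The function
$\frac\lambda2\|\dot z\|_2^2=\frac1{2\lambda}\|\sigma^D-\sigma^K\|_2^2$ vanishes at $t=0$ and has the
derivative $\int\dot z:\dot\sigma$. Hence $\tau=\dot\sigma$ gives the first and the last bound. Since
$0$ is interior to $K$, we have $\sigma:\dot z\ge c|\dot z|$ with $c>0$, and $\tau=\sigma$ bounds $\dot z$
in $L^2(L^1)$. The Poincar\'e inequality in $\BD$ \cite[Chap.~II, Proposition~2.4]{Tem}, applied to
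$\dot u-\dot u_D$, yields the bound for $h$.
\end{proof}

\begin{lemma}[Pressure]\label{lem:pressure}
For $\Omega'\Subset\Omega$, one can write $\sigma(t)=\sigma'+\sigma''$ with
$\|\sigma'\|_{L^4(\Omega')}\le C$ and $\|\sigma''\|_2\le C\lambda\|\dot z(t)\|_2$.
\end{lemma}

\begin{proof}
The function $p:=\frac13\tr\sigma$ solves $\Delta p=-\Div\Div\sigma^D$ in $\Omega$. The operator
$\mathcal R:=-\Delta^{-1}\Div\Div$ is bounded on $L^2(\R^3)$ and on $L^4(\R^3)$. Thus
$p-\mathcal R\sigma^D$ is harmonic and bounded in $L^2(\Omega)$, hence bounded on $\Omega'$. Since
$\sigma^K$ is bounded, $\sigma'':=\lambda\dot z+\mathcal R(\lambda\dot z)I$ has the required properties.
\end{proof}

Let $\mu_t:=|\dot z(t)|$ be the variation measure on $\Omega$, so that $\mu_t(\Omega)\le Ch(t)$. The polar
decomposition of the space-time measure $\dot z(t)\dd t$ provides a Borel function $n$ with $|n|=1$ and
\[
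 \dot z(t)=n(t,\cdot)\,\mu_t\qquad\text{for almost all }t .
\]
We call $n$ the \emph{flow direction}. The argument $t$ will often be suppressed.

\begin{lemma}[Local flow rule]\label{lem:flow}
For almost all $t$, we have $n\in\Sph$ $\mu$-a.e.\ and, for all $\varphi\in C_c^\infty(\Omega;[0,1])$,
\begin{equation}\label{eq:flow}
 \int\varphi\,n:s(n)\dd\mu+\lambda\int\varphi|\dot z|^2\dd x
 \le-\int\big(\varphi\,\sigma:\Ab\dot\sigma+\dot u\cdot\sigma\nabla\varphi\big)\dd x .
\end{equation}
\end{lemma}

\begin{proof}
If $\lambda>0$, then $\sigma^K=s(n)$ wherever $\dot z\ne0$. The left-hand side therefore equals
$\int\varphi\,\sigma:\dot z$, and integration by parts gives equality in \eqref{eq:flow}.

Let $\lambda=0$, and let $\vartheta\in C^\infty(\overline\Omega)$ be symmetric with $\vartheta^D\in K$. By
Lemma~\ref{lem:pressure}, the field $\tau=\sigma+\varphi(\vartheta-\sigma)$ is admissible in
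\eqref{eq:weak}. The terms with $u_D$ cancel, and we find that $\int\varphi\,\vartheta:n\dd\mu$ is at most
the right-hand side of \eqref{eq:flow}. As $\tr\vartheta$ is arbitrary, $\tr n=0$. It remains to
approximate $s(n)$ in $L^1(\mu)$ by smooth $K$-valued fields $\vartheta$. These are obtained by
projecting continuous approximations onto $K$ and mollifying.
\end{proof}

\begin{definition}[Pure shear]\label{def:shear}
A direction $n\in\Sph$ is a \emph{pure shear} if $\det n=0$, or equivalently, if $n=\sqrt2\,a\odot\xi$
with orthonormal vectors $a,\xi$. A closed set $K_0\subset K$ is \emph{shear-free} if it contains $s(n)$
for no pure shear $n$. A stress field is \emph{shear-free on} an open set $O\subset\Omega$ if
$\sigma^D\in K_0$ a.e.\ in $(0,T)\times O$ for some shear-free set $K_0$.
\end{definition}

By compactness, each shear-free set admits a number $\delta>0$ such that
\begin{equation}\label{eq:delta}
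 n\in\Sph,\quad|\det n|\le\delta\qquad\Longrightarrow\qquad\dist(s(n),K_0)\ge\delta .
\end{equation}
In pure shear, the strain rate can be singular even for smooth data. The following version of the
classical torsion test shows this.

\begin{example}\label{ex:torsion}
Let $K=\Bb$, and let $(\varrho,\phi,x_3)$ be cylindrical coordinates. Let $\Omega$ be a smooth solid of
revolution that stays away from the axis and coincides with the tube $1<\varrho<2$ for $0\le x_3\le1$.
Put $\Gamma_N:=\partial\Omega\cap\{0<x_3<1\}$. The stationary stress $\sigma=\sqrt2\,e_\phi\odot e_3$ lies
in $\EE(\Omega)$. If $F$ is smooth and nondecreasing, with $F=0$ on $(-\infty,0)$ and $F=1$ on
$(1,\infty)$, then $u=tF(x_3)\varrho\,e_\phi$ satisfies $\sn\dot u=F'\varrho\,e_\phi\odot e_3$. All these
fields are strong solutions for one and the same smooth control. Passing to the limit in
\eqref{eq:weak}, we obtain a weak solution for every nondecreasing $F$ with these values, for instance
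for the Cantor function.
\end{example}

\section{Oscillation of the Flow Direction}\label{sec:osc}

We compare the flow direction with local means of the stress. For $r>0$, let
\[
 m_r:=N(\av{\sigma^K}{r}),\qquad d_r:=n:\big(s(n)-\av{\sigma^K}{r}\big),\qquad
 D_r:=\int\eta^2d_r\dd\mu .
\]
Here the subscript indicates the scale and not a dilation. The uniform convexity in \eqref{eq:K} gives
\begin{equation}\label{eq:dr}
 \gamma\int\rho_r(x-y)\,|s(n(x))-\sigma^K(y)|^2\dd y\le d_r(x)\le C .
\end{equation}
For $f\in L^2$, we moreover set $E_r[f]:=\iint\rho_r(x-y)\eta(x)^2|f(x)-f(y)|^2\dd y\dd x$.

The next proof is a finite-scale version of the computation behind the $H^1$-regularity of the stress in
\cite{BF,FS,Dem}. We need the dissipative term $D_r$, and we need it for every weak solution. We
therefore work with the given state and not with an approximation.

\begin{proposition}\label{prop:osc}
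For all $0<r\le2r_0$,
\[
 y(r):=\sup_{t\in[0,T]}E_r[\sigma(t)]+\int_0^T\big(D_r+\lambda E_r[\dot z]\big)\dd t\le Cr^2 .
\]
\end{proposition}

\begin{proof}
\emph{Step 1. The test field.}
Fix $t$ and put $\varphi:=\eta^2$ and $\Phi:=G^r*\sigma$, with the kernel $G^r$ of
Lemma~\ref{lem:green}. Near $\supp\eta$, we have $\Div\Phi=0$ and $-\Delta\Phi=\sigma-\av{\sigma}{r}$. With
summation over repeated indices, define
\[
 R_{ij}:=\partial_k\varphi\,(\partial_j\Phi_{ik}+\partial_i\Phi_{jk}-\partial_k\Phi_{ij}),\qquad
 \vartheta:=-\varphi\av{\sigma}{r}+R-(\Phi:\nabla^2\varphi)I .
\]
Since $\Div\Phi=0$, we have $\partial_jR_{ij}=\partial_i\Phi:\nabla^2\varphi+\partial_k\varphi\,\Delta\Phi_{ik}$
and therefore
\[
 (\Div\vartheta)_i=-(\sigma\nabla\varphi)_i-\Phi:\partial_i\nabla^2\varphi .
\]
The field $\vartheta$ is symmetric and compactly supported. If $\lambda=0$, it lies in $W^{1,4}$ by
Lemma~\ref{lem:pressure}. If $\lambda>0$, both $\vartheta$ and $\dot u$ lie in $H^1$. In either case,
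$\int\vartheta:n\dd\mu+\int\vartheta:\Ab\dot\sigma=-\int\dot u\cdot\Div\vartheta$. We add this identity to
\eqref{eq:flow} and use $\tr n=0$ to obtain
\begin{equation}\label{eq:basic}
\begin{aligned}
 D_r&+\lambda\int\varphi\,(\dot z-\av{\dot z}{r}):\dot z\dd x
 +\int\varphi\,(\sigma-\av{\sigma}{r}):\Ab\dot\sigma\dd x\\
 &\le-\int R:n\dd\mu-\int R:\Ab\dot\sigma\dd x
 +\int\Phi:\big(\tr(\Ab\dot\sigma)\nabla^2\varphi+\dot u_i\,\partial_i\nabla^2\varphi\big)\dd x .
\end{aligned}
\end{equation}

\emph{Step 2. The right-hand side.}
By $\|G^r\|_1\le r^2$ and Lemma~\ref{lem:pressure}, the last integral is at most
$Cr^2(h+\lambda\|\dot z\|_2\|\dot u\|_2)$. For $\lambda>0$, Korn's inequality gives
$\|\dot u\|_2\le C(h+\|\dot z\|_2)$. By Lemma~\ref{lem:apriori}, the integral is thus at most $Cr^2h$.

The identity $\nabla\tr\Phi=-3\Div\Phi^D$ implies $|R|\le C\eta|\nabla\Phi^D|$. Since $\nabla G^r$ has mean
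zero, Lemma~\ref{lem:green} shows that, for any matrix $c$,
\[
 |R(x)|\le C\eta(x)\int_0^r\av{|\sigma^D-c|}{\varrho}(x)\dd\varrho .
\]
We choose $c=s(n(x))+\lambda\dot z(x)$ in the first integral on the right of \eqref{eq:basic}, and
$c=\sigma^D(x)$ in the second. By \eqref{eq:dr}, the Cauchy--Schwarz inequality, and
$\lambda\|\dot z\|_2^2\le C$, the right-hand side of \eqref{eq:basic} is at most
\begin{equation}\label{eq:rhs}
 Cr^2h+C\int_0^r\Big((hD_\varrho)^{1/2}+(\lambda E_\varrho[\dot z])^{1/2}+h\,E_\varrho[\sigma]^{1/2}\Big)\dd\varrho .
\end{equation}

\emph{Step 3. The left-hand side.}
Consider the symmetric form
\[
 Q_r(f,g):=\frac12\iint\rho_r(x-y)\eta(x)\eta(y)\,(f(x)-f(y)):(g(x)-g(y))\dd y\dd x .
\]
Exchanging $x$ and $y$ and using $|\eta(x)-\eta(y)|\le Cr$, we find
\begin{gather*}
 \Big|\int\varphi\,(f-\av{f}{r}):g\dd x-Q_r(f,g)\Big|\le Cr\,E_r[f]^{1/2}\|g\|_2,\\
 E_r[f]-Cr^2\|f\|_2^2\le2Q_r(f,f)\le E_r[f].
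\end{gather*}
With Young's inequality, the left-hand side of \eqref{eq:basic} is therefore at least
\begin{equation}\label{eq:lhs}
 D_r+\frac\lambda4E_r[\dot z]+\frac12\frac{\mathrm d}{\mathrm dt}Q_r(\sigma,\Ab\sigma)
 -Cr^2-Crh\,E_r[\sigma]^{1/2}.
\end{equation}

\emph{Step 4. Absorption.}
The quantity $Y(r):=\sup_{0<\varrho\le r}y(\varrho)$ is finite by Lemma~\ref{lem:apriori} and \eqref{eq:dr}.
We integrate \eqref{eq:rhs} and \eqref{eq:lhs} in time and use $E_r[\sigma_0]\le Cr^2$ and the coercivity of
$\Ab$. This gives $y(r)\le Cr^2+CrY(r)^{1/2}$. The right-hand side is nondecreasing in $r$ and so bounds
$Y(r)$ as well. Hence $Y(r)\le Cr^2$.
\end{proof}

\begin{corollary}\label{cor:osc}
We have $\|\eta\sigma(t)\|_{H^1}\le C$ for all $t$. Moreover, for all $r>0$,
\begin{gather}
 |n(y)-m_r(x)|^2\le C(\varrho/r)^3d_\varrho(y)\qquad\text{whenever }\varrho\ge r+|x-y|,\label{eq:point}\\
 \int_0^T\!\!\int_{\R^3}\!\int_\Omega w_r(x-y)\,\eta(y)\,|n(y)-m_r(x)|\dd\mu_t(y)\dd x\dd t\le Cr .\label{eq:mean}
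\end{gather}
\end{corollary}

\begin{proof}
For a mollifier $\chi$ supported in $B_1$, we have
$\|\eta\nabla(\chi_r*\sigma)\|_2^2\le Cr^{-2}E_r[\sigma]\le C$. Letting $r\to0$ proves the first claim.
Next, $|n(y)-m_r(x)|\le C|s(n(y))-\av{\sigma^K}{r}(x)|$ and $B_r(x)\subset B_\varrho(y)$. Thus
\eqref{eq:point} follows from Jensen's inequality and \eqref{eq:dr}.

The bound $\int_0^TD_\varrho\dd t\le C\varrho^2$ holds for all $\varrho>0$, because it is trivial for
$\varrho>2r_0$. In \eqref{eq:mean}, we substitute $x=y+r\zeta$ and apply \eqref{eq:point} with
$\varrho=r(1+|\zeta|)$. The Cauchy--Schwarz inequality then gives the bound
$Cr\int w(\zeta)(1+|\zeta|)^{5/2}\dd\zeta$, and this integral is finite.
\end{proof}

\begin{remark}\label{rem:ac}
By Proposition~\ref{prop:osc} and Fatou's lemma, $s(n)=\sigma^K$ holds a.e.\ with respect to the
absolutely continuous part of $\mu_t\dd t$. For the von Mises criterion, $\det n$ is therefore a fixed
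multiple of $\det\sigma^K$ on that part.
\end{remark}

\section{Regularity of the Plastic Strain}\label{sec:reg}

For a symmetric field $F$, let
$(\inc F)_{ij}:=\varepsilon_{ikl}\varepsilon_{jab}\partial_k\partial_aF_{lb}$ be the Saint-Venant operator.
The field $\inc F$ is symmetric and divergence-free, so that it annihilates symmetric gradients if $F$ is
smooth and compactly supported. Ellipticity enters through the following identity.

\begin{lemma}\label{lem:inc}
For $m\in\Db$ and every smooth function $\chi$, there holds $m:\inc(\chi m^2)=-(\det m)\,\Delta\chi$.
\end{lemma}

\begin{proof}
After a rotation, $m$ is diagonal with entries $m_1,m_2,m_3$. Only the derivatives $\partial_k^2\chi$ occur
on the left. If $\{i,k,l\}=\{1,2,3\}$, the coefficient of $\partial_k^2\chi$ is
$m_im_l^2+m_lm_i^2=m_im_l(m_i+m_l)=-m_im_lm_k$.
\end{proof}

For the rest of this section, $\chi\in C_c^\infty(B_1)$ is radial and nonnegative with $\int\chi=1$.

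\begin{theorem}[Square integrability of the plastic strain rate]\label{thm:L2}
Under the assumptions of Section~\ref{sec:notation}, let $(u,\sigma)$ be a state with parameter
$\lambda\in[0,1]$ in three dimensions, and let $\omega\Subset\Omega$. Then, for almost all $t$, the measure
$(\det n)^2\mu_t$ has a density in $L^2(\omega)$, and
\[
 \int_0^T\big\|(\det n)^2\mu_t\big\|_{L^2(\omega)}\dd t\le C .
\]
\end{theorem}

\begin{proof}
Fix $t$ and set $g:=\eta\det n$ and $\tilde\mu:=g^2\mu$. For $r\le r_0$, we introduce the measure
$\epsilon^r:=(\eta^2d_{2r}+r^2)\mu$. Young's convolution inequality gives
\begin{equation}\label{eq:ar}
 a(r):=\|\rho_r*\epsilon^r\|_2\le Cr^{-3/2}(D_{2r}+r^2h).
\end{equation}

\emph{Step 1. Freezing the direction at one scale.}
Let $\psi:=\Delta\chi$. We claim that, on $\R^3$,
\begin{equation}\label{eq:scale}
 |\psi_r*\tilde\mu|\le C\Big(\sum_{k,l}\big|(\partial_k\partial_l\chi)_r*\Ab\dot\sigma\big|
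 +(\rho_r*\tilde\mu)^{1/2}(\rho_r*\epsilon^r)^{1/2}+\rho_r*\epsilon^r\Big).
\end{equation}
It suffices to consider points $x$ with $\dist(x,\supp\eta)<r$. Put
\[
 m:=m_r(x),\qquad g_0:=\eta(x)\det m,\qquad \tau:=-\eta(x)g_0\inc(\chi m^2).
\]
Lemma~\ref{lem:inc} shows that $\tau:m=g_0^2\psi$. For $y\in B_r(x)$, let $e(y):=\eta(y)|n(y)-m|+r$. Then
$|g(y)-g_0|$ and $\eta(x)|n(y)-m|$ are at most $Ce(y)$. Consequently, uniformly in the argument of $\psi$
and $\tau$,
\[
 |g(y)^2\psi-\tau:n(y)|=\big|(g(y)^2-g_0^2)\psi+\tau:(m-n(y))\big|\le C\big(|g(y)|e(y)+e(y)^2\big).
\]
By \eqref{eq:point}, we have $e^2\mu\le C\epsilon^r$ on $B_r(x)$. The Cauchy--Schwarz inequality thus shows
that $\psi_r*\tilde\mu(x)$ differs from $\int\tau_r(x-y):n(y)\dd\mu(y)$ by at most the last two terms in
\eqref{eq:scale}. Since $\tau$ is divergence-free and $n\mu=\sn\dot u-\Ab\dot\sigma$, this integral equals
$-\int\tau_r(x-y):\Ab\dot\sigma(y)\dd y$, which is bounded by the first term. This proves \eqref{eq:scale}.

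\emph{Step 2. Summation over the scales.}
Let $X_j$ be the integral of $|\widehat{\tilde\mu}|^2$ over $\{|\xi|\le1/r_j\}$. These numbers are finite, and
$X_0\le Ch^2$. For $|\xi|\le1$, we have $\hat\chi(\xi)\ge\cos1$. Hence $|\hat\psi|$ is bounded from below on
$\{\frac12\le|\xi|\le1\}$, and
\begin{equation}\label{eq:X1}
 X_j-X_{j-1}\le C\|\psi_{r_j}*\tilde\mu\|_2^2 .
\end{equation}
There is a Schwartz function $\kappa\ge\rho$ with $\supp\hat\kappa\subset B_1$. Indeed, one can take a multiple
of the square of the inverse Fourier transform of an even, nonnegative bump supported in $B_{1/2}$. Since
$\tilde\mu$ is a \emph{positive} measure, it follows that
\begin{equation}\label{eq:X2}
 \|\rho_{r_j}*\tilde\mu\|_2^2\le\|\kappa_{r_j}*\tilde\mu\|_2^2\le CX_j .
\end{equation}
Furthermore, $\sum_j|r_j\xi|^4|\hat\chi(r_j\xi)|^2$ is bounded in $\xi$. By Plancherel's theorem, the squared
$L^2$-norms of the first term in \eqref{eq:scale} therefore sum to at most $C\|\dot\sigma\|_2^2$. Let
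$A:=\sum_ja(r_j)$. Combining \eqref{eq:scale}--\eqref{eq:X2}, we obtain
\[
 X_J\le Ch^2+C\sum_{j=1}^J\big(X_j^{1/2}a(r_j)+a(r_j)^2\big)\le C\big(h^2+X_J^{1/2}A+A^2\big)
\]
for every $J$. Thus $X_J^{1/2}\le C(h+A)$, and $J\to\infty$ yields $\|\tilde\mu\|_2\le C(h+A)$ whenever
$A<\infty$. Finally, \eqref{eq:ar} and Proposition~\ref{prop:osc} give
$\int_0^TA\dd t\le C\sum_jr_j^{1/2}<\infty$.
\end{proof}

In \eqref{eq:scale}, the elastic term contains $\dot\sigma$, for which we only have an $L^2$-bound. After
integration in time, it can be replaced by $\sigma$, which has a spatial derivative. We formulate this
argument for general test fields, because it is needed again in Section~\ref{sec:tracking}. For a
Lipschitz function $f:\Bb\to\R$, define the measure
\[
 q_f(t):=\int_0^tf(n(t',\cdot))\,\mu_{t'}\dd t' .
\]

\begin{proposition}\label{prop:acc}
Let $f:\Bb\to\R$ be Lipschitz, and let $\psi$ be a complex Schwartz function. Suppose that there are complex,
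symmetric, divergence-free Schwartz fields $\tau^m$, $m\in\Bb$, and a constant $L$ such that
\begin{equation}\label{eq:adm}
 \tau^m:m=f(m)\psi,\qquad|\tau^m|\le Lw,\qquad|\tau^m-\tau^{m'}|\le L|m-m'|\,w\qquad\forall\,m,m'\in\Bb .
\end{equation}
Then $\|\psi_r*(\eta q_f(t))\|_{L^1(\omega)}\le Cr$ for all $t\in[0,T]$ and $r\le r_0$.
\end{proposition}

\begin{proof}
For $x\in\omega$, let $m=m_r(t',x)$. By \eqref{eq:adm}, we have $|f(n)\psi-\tau^m:n|\le Cw|n-m|$. In view of
\eqref{eq:mean}, we may therefore replace $\psi_r*(\eta q_f(t))(x)$ by
\[
 \int_0^t\tau^m_r*(\eta\dot z)(x)\dd t'=-\int_0^t\tau^m_r*\big(\eta\Ab\dot\sigma+\nabla\eta\odot\dot u\big)(x)\dd t' .
\]
Here the convolutions include the Frobenius product, and the equality holds because $\tau^m_r$ annihilates
$\sn(\eta\dot u)$. The support of $\nabla\eta$ has distance at least $r_0$ from $\omega$. By the decay of $w$, the
term with $\nabla\eta$ is at most $Cr^4$ in $L^1(\omega)$.

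For the remaining term, note that $\tau^m$ has mean zero, since $\tau^m_{ij}=\partial_k(\tau^m_{ik}y_j)$. Let
\[
 o(t',x):=\iint w(y)w(y')\,\big|(\eta\sigma)(t',x-ry)-(\eta\sigma)(t',x-ry')\big|\dd y\dd y' .
\]
Corollary~\ref{cor:osc} gives $\|o(t',\cdot)\|_2\le Cr$. The path $t'\mapsto m$ is absolutely continuous with
$|\dot m|\le C\av{|\dot\sigma|}{r}(x)$. Thus $F(t'):=\tau^m_r*(\eta\Ab\sigma(t'))(x)$ is absolutely continuous, and
\eqref{eq:adm} implies
\[
 |F|\le C\,o,\qquad\big|\dot F-\tau^m_r*(\eta\Ab\dot\sigma)(x)\big|\le C|\dot m|\,o .
\]
The remaining term is therefore bounded by $C\big(o(0,x)+o(t,x)+\int_0^T|\dot m|\,o\dd t'\big)$. Its
$L^1(\omega)$-norm is at most $Cr\big(1+\int_0^T\|\dot\sigma\|_2\dd t'\big)$.
\end{proof}

\begin{theorem}[Differentiability of the accumulated plastic strain]\label{thm:frac}
In the situation of Theorem~\ref{thm:L2}, let $f(m)=g(m)\det m$ with a Lipschitz function $g:\Bb\to\R$, and
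let $0<\theta<1$. Then
\[
 \sup_{t\in[0,T]}\|q_f(t)\|_{W^{\theta,1}(\omega)}\le C .
\]
\end{theorem}

\begin{proof}
The function $\psi:=\chi_{1/2}-\chi$ is radial with mean zero. By Newton's theorem, $\psi=\Delta\tilde\chi$ with
$\tilde\chi\in C_c^\infty(B_1)$. Lemma~\ref{lem:inc} shows that \eqref{eq:adm} holds with
$\tau^m:=-g(m)\inc(\tilde\chi m^2)$. It also holds for $\partial_i\psi$, with the fields $\partial_i\tau^m$. By
Proposition~\ref{prop:acc}, the functions $v_j:=\psi_{r_j}*(\eta q_f(t))$ satisfy
$\|v_j\|_{L^1(\omega)}\le Cr_j$ and $\|\nabla v_j\|_{L^1(\omega)}\le C$. Interpolation gives
$\|v_j\|_{W^{\theta,1}(\omega)}\le Cr_j^{1-\theta}$. The claim follows, because
$\eta q_f(t)=\chi_{r_0}*(\eta q_f(t))+\sum_{j\ge0}v_j$ in the sense of distributions.
\end{proof}

Theorems~\ref{thm:L2} and~\ref{thm:frac} contain \eqref{eq:intro}. Below, we apply the latter componentwise to
\begin{equation}\label{eq:fdelta}
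 f^\delta(m):=\frac{(\det m)^2}{\max\{\delta,|\det m|\}^2}\,m ,
\end{equation}
which equals $m$ if $|\det m|\ge\delta$.

\begin{corollary}[Strong solutions]\label{cor:strong}
Let $(u,\sigma)$ be a weak solution whose stress is shear-free on an open set $O\subset\Omega$.
\begin{enumerate}
\item For $\omega\Subset O$ and $0<\theta<1$, we have $\dot u\in L^1(H^1(\omega))$ and
$\sup_t\|\sn u(t)\|_{W^{\theta,1}(\omega)}<\infty$. The flow rule holds pointwise a.e.\ in $(0,T)\times O$.
\item Suppose in addition that $O=\Omega$, that $\Gamma_D=\partial\Omega$, and that, for some $\beta\in(0,1)$,
$\sigma^D\in\beta K$ holds at all times in a fixed neighborhood of $\partial\Omega$. Then $(u,\sigma,u_D)$ is a
strong solution after a reparametrization of time.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $K_0$ and $\delta$ be as in Definition~\ref{def:shear} and \eqref{eq:delta}. For small $r$, \eqref{eq:dr} gives
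$\gamma\dist(s(n),K_0)^2\le d_r$ on $\omega$. By Proposition~\ref{prop:osc}, $s(n)\in K_0$, and hence
$|\det n|>\delta$, holds a.e.\ on $(0,T)\times\omega$ with respect to $\mu_t\dd t$. Theorem~\ref{thm:L2} and Korn's
inequality now yield the regularity of $\dot u$, and Remark~\ref{rem:ac} yields the flow rule. On $\omega$, we have
$\sn u(t)=\sn u_0+\Ab(\sigma(t)-\sigma_0)+q_{f^\delta}(t)$, so that Theorem~\ref{thm:frac} completes the first part.

For the second part, the same argument with $K_0=\beta K$ shows that $\dot z=0$ near $\partial\Omega$. Thus
$\dot u\in L^1(H^1(\Omega))$. We insert $\tau=\sigma\pm\vartheta$ in \eqref{eq:weak}, with $\vartheta$ smooth, small,
and supported near $\partial\Omega$. This gives $\int_{\partial\Omega}(\dot u-\dot u_D)\cdot\vartheta\nu=0$, which is
the Dirichlet condition. Finally, $u$, $u_D$, and $\sigma$ are Lipschitz functions of a new time proportional to
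$\int_0^t(1+\|\dot u\|_{H^1}+\|\dot u_D\|_{H^1}+\|\dot\sigma\|_2)\dd t'$, and the flow rule is invariant under this
change.
\end{proof}

In contrast to the strain, the strain \emph{rate} can jump even if the stress is shear-free.

\begin{example}\label{ex:bending}
Let $\Omega=B_1$, $\Gamma_D=\partial\Omega$, $T=2$, $\Ab=\mathrm{Id}$, and $K=\sqrt{2/3}\,\Bb$. With
$p(t,y):=\max\{-1,\min\{1,ty\}\}$, set $\sigma:=p(t,x_3)\operatorname{diag}(1,1,0)$ and
\[
 u=u_D:=\Big(tx_1x_3,\ tx_2x_3,\ -\frac t2(x_1^2+x_2^2)-2\int_0^{x_3}(ty-p(t,y))\dd y\Big).
\]
This is a strong solution with shear-free stress, and
$\dot z=x_3\,1_{\{t|x_3|>1\}}\operatorname{diag}(1,1,-2)$ jumps across the elastic-plastic interface. In particular,
the hypothesis $\sn\dot u\in L^1(W^{1,p})$ of \cite[Theorem~6.3]{MW2} does not follow from the absence of pure shear
for our class of controls.
\end{example}

\section{Yosida Regularization and Convergence of Strains}\label{sec:yosida}

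By Lemma~\ref{lem:apriori}, every sequence of states with bounded controls has a weakly convergent subsequence.
Since our estimates are uniform in $\lambda$, the convergence improves. Only the limit has to be shear-free.

\begin{theorem}[Strong convergence of strains]\label{thm:conv}
Let $(u_k,\sigma_k)$ be states in three dimensions with parameters $\lambda_k\in[0,1]$ and with controls bounded in
$H^1(H^1)$. Assume that $u_k\rightharpoonup u$ in $H^1(L^{3/2})$ and $\sigma_k\rightharpoonup\sigma$ in $H^1(L^2)$,
and that $\sigma$ is shear-free on $O$. Then, for all $\omega\Subset O$ and $t\in[0,T]$, we have
$\sn u(t)\in L^1(\omega)$ and
\[
 |\sn u_k(t)-\sn u(t)|(\omega)\to0 .
\]
\end{theorem}

\begin{proof}
Corollary~\ref{cor:osc} and the Arzel\`a--Ascoli theorem give $\sigma_k\to\sigma$ in $C(L^2_\loc)$. Since $\pi_K$ is
nonexpansive, also $\sigma_k^K\to\sigma^D$ in $C(L^2_\loc(O))$. Let $K_0$ and $\delta$ be as in \eqref{eq:delta}, and
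let $S_k$ be the part of $(0,T)\times\omega$ where $|\det n_k|\le\delta$. Fix a small $r$. At every point
$(t,x)\in S_k$, \eqref{eq:delta} and \eqref{eq:dr} imply
\[
 \delta\le\int\rho_r(x-y)|s(n_k(x))-\sigma^D(y)|\dd y
 \le(d_{r,k}(x)/\gamma)^{1/2}+Cr^{-3/2}\|\sigma_k^K-\sigma^D\|_{L^2(B_r(x))}.
\]
For large $k$, we thus have $d_{r,k}\ge\gamma\delta^2/4$ on $S_k$. By Proposition~\ref{prop:osc}, the mass of $S_k$ with
respect to $\mu_{k,t}\dd t$ is then at most $C\delta^{-2}r^2$. As $r$ was arbitrary, this mass tends to zero. It bounds
the variation on $\omega$ of
\[
 \sn u_k(t)-\sn u_0-\Ab(\sigma_k(t)-\sigma_0)-q_{f^\delta,k}(t),
\]
with $f^\delta$ from \eqref{eq:fdelta}. By Theorem~\ref{thm:frac}, the sequence $q_{f^\delta,k}(t)$ is precompact in
$L^1(\omega)$. The assertion follows, since $\sn u_k(t)\to\sn u(t)$ in the sense of distributions.
\end{proof}

If pure shear is excluded by a state constraint, one can therefore track the strain without any convexity of the
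objective.

\begin{corollary}[Nonconvex objectives]
Let $\omega\Subset O\subset\Omega$, let $K_0$ be shear-free with $\sigma_0^D\in K_0$ a.e.\ in $O$, and let $W\ge0$ be a
Carath\'eodory function. Then \eqref{eq:P}, posed over weak solutions, with
$\Psi(u)=\int_\omega W(x,\sn u(T))\dd x$ and the additional constraint $\sigma^D\in K_0$ a.e.\ in $(0,T)\times O$, has a
global minimizer.
\end{corollary}

\begin{proof}
The objective is well defined by Corollary~\ref{cor:strong}, and the constant state is feasible. We may assume that
the infimum is finite. Along a minimizing sequence, the controls are then bounded in $H^1(H^2)$. By
\cite[Proposition~4.6 and the proof of Theorem~4.7]{MW2}, a subsequence converges weakly to a control and an associated
weak solution. The stresses converge in $C(L^2_\loc)$, so that the constraint is preserved.
Theorem~\ref{thm:conv} and Fatou's lemma show that the limit is optimal.
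\end{proof}

\section{Exact Displacement Tracking}\label{sec:tracking}

Plastic flow preserves volume, so the natural targets for a permanent deformation are divergence-free. As in
\eqref{eq:P}, the state is part of the optimization. We therefore call a field $U$ \emph{attainable} if $u(T)=u_0+U$
holds for some control and some associated weak solution.

In the plane, every direction in $\Sph$ is of the form $\sqrt2\,a\odot\xi$. It then suffices to move a homogeneous stress
along the yield surface and to use the decomposition into plane waves \cite{Joh}. The idea of gaining controllability
from a large excursion is familiar from Coron's return method \cite{Cor}.

\begin{theorem}[Exact tracking in the plane]\label{thm:plane}
Let $\Omega\subset\R^2$, $\Gamma_D=\partial\Omega$, and $\sigma_0=0$, and let \eqref{eq:K} hold for trace-free
$2\times2$ matrices. Let $k\in\{1,2\}$, and let $U\in H^{k+1/2}(\R^2;\R^2)$ be divergence-free. Then there are a control
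$u_D\in H^1(H^k(\Omega))$ and a strong solution with $u(T)=u_0+U$ and $\sigma(T)=0$.
\end{theorem}

\begin{proof}
Let $e_\phi:=(\cos\phi,\sin\phi)$ and $e_\phi^\perp:=e_{\phi+\pi/2}$. Since $\hat U\in L^1$ and $\hat U(\xi)\cdot\xi=0$,
Fourier inversion in polar coordinates gives
\[
 U(x)=\int_0^\pi F_\phi(x\cdot e_\phi)\,e_\phi^\perp\dd\phi,\qquad
 F_\phi(y):=\frac1{4\pi^2}\int_\R|\varrho|\,\hat U(\varrho e_\phi)\cdot e_\phi^\perp\,e^{i\varrho y}\dd\varrho .
\]
The profiles $F_\phi$ are real, and Plancherel's theorem yields
\[
 \int_0^\pi\|F_\phi\|^2_{H^k(\R)}\dd\phi\le C\int_{\R^2}|\xi|(1+|\xi|^2)^k|\hat U(\xi)|^2\dd\xi<\infty .
\]
Set $F_\phi^-(y):=\int_0^y\max\{-F_\phi',0\}$ and $F_\phi^+:=F_\phi+F_\phi^-$. Both functions are nondecreasing. As
$k\le2$, their $H^k$-norms on a bounded interval are at most $C\|F_\phi\|_{H^k}$. Put
$V^\pm_\phi(x):=F^\pm_\phi(x\cdot e_\phi)e_\phi^\perp$ for $0<\phi<\pi$, and $V_\phi^\pm:=0$ otherwise. The directions
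$n_\phi:=\sqrt2\,e_\phi\odot e_\phi^\perp$ satisfy $n_{\phi-\pi/2}=-n_\phi$. Hence the strain of
\[
 v_\phi:=V^+_\phi-V^-_{\phi-\pi/2}
\]
is a nonnegative multiple of $n_\phi$ at almost every point, and $\int_0^{3\pi/2}v_\phi\dd\phi=U$.

We use $\phi\in[-1,\frac{3\pi}2+1]$ as time. Let $\sigma(\phi):=s(n_\phi)$ on $[0,\frac{3\pi}2]$, continued affinely to the
value zero at both ends of the time interval. This stress is constant in space, Lipschitz in time, and admissible. With
\[
 u(\phi,x):=u_0(x)+(\Ab\sigma(\phi))x+\int_{-1}^\phi v_{\phi'}(x)\dd\phi',
\]
we have $\dot z=\sn v_\phi\in\partial I_{\KK(\Omega)}(\sigma)$. It remains to rescale the time interval to $[0,T]$ and to
take $u_D:=u$.
\end{proof}

In three dimensions, the same construction would require the stress to visit a two-parameter family of pure shears.
We now show that no other construction can replace it, however inhomogeneous the stress and however singular the slip
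may be.

\begin{theorem}[Failure of exact tracking in three dimensions]\label{thm:space}
Let $\Omega\subset\R^3$, and let the assumptions of Section~\ref{sec:notation} hold. There is a divergence-free field $U$
with compact support in $\Omega$, belonging to $C^{1,\theta}$ for every $\theta<1$, such that
\[
 u(T)-cU\notin W^{2,1}_\loc(\Omega)
\]
for every $c\ne0$, every control $u_D\in H^1(H^1(\Omega))$, and every associated weak solution. In particular, no
nonzero multiple of $U$ is attainable.
\end{theorem}

\begin{proof}
\emph{Step 1. The target.}
Choose orthonormal pairs $(\xi_k,b_k)$, $k\ge1$, such that the $\xi_k$ are dense in the unit sphere $S^2$ and every pair
occurs infinitely often. Let
\[
 V(x):=\sum_{k\ge1}k\,8^{-k}\cos(2^k\xi_k\cdot x)\,\xi_k\times b_k,\qquad
 U_*:=\curl V=\sum_{k\ge1}k\,4^{-k}\sin(2^k\xi_k\cdot x)\,b_k .
\]
The first series converges in $C^{2,\theta}$ for every $\theta<1$. We set $U:=\curl(\varphi V)$, where
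$\varphi\in C_c^\infty(\Omega)$ equals one on a ball, and we choose $\omega$ and $\supp\eta$ inside this ball. Let
$(u,\sigma)$ be any weak solution. From here on, constants may depend on it.

\emph{Step 2. A direction in which no slip occurs.}
For $\zeta\ne0$, let $P_\zeta:=I-\zeta\otimes\zeta/|\zeta|^2$. For $\xi\in S^2$, the pure shears with slip plane normal
$\xi$ form the set
\[
 \ZZ_\xi:=\{n\in\Sph:P_\xi nP_\xi=0\}=\{\sqrt2\,a\odot\xi:|a|=1,\ a\perp\xi\}.
\]
Since $\sigma\in L^2(\Omega;H^1(0,T))$, the path $t\mapsto N(\sigma^D(t,x))$ is absolutely continuous for almost all $x$.
Its image $\mathcal C_x$ is then compact and has finite length, and the set
$Z(x):=\{\xi\in S^2:\ZZ_\xi\cap\mathcal C_x\ne\emptyset\}$ is closed.

We claim that $Z(x)$ has area zero. A matrix $n\in\ZZ_\xi$ has the simple eigenvalues $0$ and $\pm1/\sqrt2$, and
$\xi=(e_++e_-)/\sqrt2$ for suitable unit eigenvectors $e_\pm$ of the nonzero eigenvalues. Up to sign, these eigenvectors
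depend smoothly on the matrix near $n$. As the pure shears form a compact set, $Z(x)$ is covered by finitely many
Lipschitz images of subsets of $\mathcal C_x$. This proves the claim.

For almost all $x$, the open set $S^2\setminus Z(x)$ therefore contains one of the $\xi_k$. By countability, there are a
pair $(\xi,b)$ from our sequence, a number $\delta>0$, and a set $M\subset\omega$ of positive measure such that
$\dist(\mathcal C_x,\ZZ_\xi)\ge3\delta$ for $x\in M$. The means $\av{\sigma^D}{r}$ converge to $\sigma^D$ in
$L^2(\omega;C[0,T])$. Consequently, the sets
\[
 M_r:=\{x\in M:\dist(m_r(t,x),\ZZ_\xi)\ge2\delta\ \text{ for all }t\}
\]
satisfy $|M_r|\to|M|>0$ as $r\to0$.

\emph{Step 3. Test fields with frequencies near $\xi$.}
By compactness, there is $\beta>0$ with $|P_\xi nP_\xi|\ge3\beta$ for all $n\in\Sph$ satisfying
$\dist(n,\ZZ_\xi)\ge\delta$. Choose $\varepsilon\in(0,\frac12)$ such that $|P_\zeta mP_\zeta-P_\xi mP_\xi|\le\beta$ for
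$m\in\Bb$ and $\zeta\in B_\varepsilon(\xi)$. Let $\psi$ satisfy $\hat\psi\in C_c^\infty(B_\varepsilon(\xi))$ and
$\hat\psi(\xi)=1$. Let $\kappa:\Db\to[0,1]$ be smooth, equal to one where $|P_\xi mP_\xi|\ge3\beta$, and equal to zero where
$|P_\xi mP_\xi|\le2\beta$. With $\Xi:=b\odot\xi$, we define
\[
 f(m):=\kappa(m)\,\Xi:m,\qquad\tilde f(m):=(1-\kappa(m))\,\Xi:m,\qquad
 \widehat{\tau^m}(\zeta):=f(m)\,\hat\psi(\zeta)\,\frac{P_\zeta mP_\zeta}{|P_\zeta mP_\zeta|^2}.
\]
For $m\in\Bb$, the denominator is at least $\beta^2$ on the support of $\kappa(m)\hat\psi(\zeta)$. Extended by zero, the
last expression is thus smooth in $(m,\zeta)$ and compactly supported in $\zeta$. Moreover,
$\widehat{\tau^m}(\zeta)\zeta=0$ and $\widehat{\tau^m}:m=f(m)\hat\psi$. Hence Proposition~\ref{prop:acc} applies and gives
\begin{equation}\label{eq:good}
 \|\psi_r*(\eta q_f(T))\|_{L^1(\omega)}\le Cr .
\end{equation}
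If $n\in\Sph$ and $\tilde f(n)\ne0$, then $\dist(n,\ZZ_\xi)<\delta$. For $x\in M_r$, it follows that
$|\tilde f(n)|\le\delta^{-1}|n-m_r(t,x)|$ for all $t$ and all $n\in\Sph$. Therefore, \eqref{eq:mean} yields
\begin{equation}\label{eq:bad}
 \|\psi_r*(\eta q_{\tilde f}(T))\|_{L^1(M_r)}\le Cr .
\end{equation}
Since $\psi$ has mean zero, we also have
\begin{equation}\label{eq:smooth}
 \|\psi_r*v\|_1\le Cr\|\nabla v\|_1\qquad\forall\,v\in W^{1,1}(\R^3).
\end{equation}
Now $\Xi:\sn u(T)=\Xi:\big(\sn u_0+\Ab(\sigma(T)-\sigma_0)\big)+q_f(T)+q_{\tilde f}(T)$, and the first summand is in
$H^1_\loc$. Thus \eqref{eq:good}--\eqref{eq:smooth} imply
\begin{equation}\label{eq:direction}
 \big\|\psi_r*\big(\eta\,\Xi:\sn u(T)\big)\big\|_{L^1(M_r)}\le Cr .
\end{equation}

\emph{Step 4. Conclusion.}
Suppose that $u(T)-cU\in W^{2,1}_\loc(\Omega)$ with $c\ne0$. By \eqref{eq:smooth}, estimate \eqref{eq:direction} then holds
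with $U_*$ in place of $u(T)$. Since $\sn U_*$ is bounded and $\psi$ decays rapidly, the factor $\eta$ can be dropped, so that
\[
 \|\psi_r*(\Xi:\sn U_*)\|_{L^1(M_r)}\le Cr .
\]
Take $r=2^{-k}$ with $k$ large and $(\xi_k,b_k)=(\xi,b)$. Among the frequencies $\pm2^j\xi_j$ of $U_*$, only $2^k\xi$ lies in
the support of $\hat\psi(r\,\cdot)$. As $|\Xi|^2=\frac12$, we obtain
$\psi_r*(\Xi:\sn U_*)(x)=\frac14kr\,e^{i2^k\xi\cdot x}$. Hence $k\,|M_{2^{-k}}|\le C$ for infinitely many $k$, which
contradicts $|M_r|\to|M|>0$.
\end{proof}

\begin{remark}[Role of the dimension]
Let $\sigma_0=0$, $\Gamma_D=\partial\Omega$, and $\frac32\le\theta<2$. By Theorems~\ref{thm:plane} and~\ref{thm:space}, all
compactly supported, divergence-free targets in $H^\theta$ are attainable in two dimensions, whereas arbitrarily small ones
fail to be attainable in three. This comparison refers to controls in $H^1(H^1)$. For the smaller control space of
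\eqref{eq:P}, the obstruction persists, while the planar construction requires targets in $H^{5/2}$.
\end{remark}

\begin{remark}[Open questions]
Estimate \eqref{eq:direction} gains one derivative of the strain, matching the known regularity of the stress. It says
nothing about targets in $W^{2,1}$, and we do not know whether all smooth divergence-free targets are attainable in three
dimensions. We also do not know the optimal power of $\det n$ in Theorem~\ref{thm:L2}, or which conditions on the data
guarantee a shear-free stress beyond special cases.
\end{remark}

\appendix
\section{Auxiliary Results}

\begin{lemma}\label{lem:green}
Let $G^r(y):=\frac1{4\pi}\big(\frac1{|y|}+\frac{|y|^2}{2r^3}-\frac3{2r}\big)$ for $|y|<r$, and $G^r(y):=0$ otherwise. Then
\[
 -\Delta G^r=\delta_0-\rho_r,\qquad\|G^r\|_1=\frac{r^2}{10},\qquad|\nabla G^r|\le\int_0^r\rho_\varrho\dd\varrho .
\]
\end{lemma}

\begin{proof}
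For $a:=|y|/r<1$, the radial derivative of $G^r$ is $-(1-a^3)/(4\pi|y|^2)$. Both $G^r$ and this derivative vanish at
$|y|=r$. Thus $G^r\ge0$, and the first two assertions follow by direct computation. Finally,
$\int_0^r\rho_\varrho(y)\dd\varrho=3(1-a^2)/(8\pi|y|^2)$, and $3(1-a^2)-2(1-a^3)=(1-a)^2(1+2a)\ge0$.
\end{proof}

\end{document}
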